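# No-Regret Learning of Entangled Equilibria in Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret dynamics in quantum games are known to converge to separable correlated equilibria. Lin, Piliouras, Sim and Varvitsiotis asked how distributed agents could learn the entangled ones, and suggested adding a mediator. We show that local quantum memory is enough, and we determine exactly which equilibria it makes learnable. We treat two-player games whose referee either returns the measured registers or absorbs them in a rank-one measurement. Unless every measurement operator is a tensor product, an equilibrium is learnable if and only if playing it can regenerate as much entanglement as it consumes. This is a single-letter entropic condition. Moreover, one pair of no-regret strategies, which observe only outcomes and their own payoffs, converges to the best learnable equilibria in every such game of a given size. The players need no mediator, initial entanglement or communication channel. In almost every common-interest game they can outperform all separable equilibria, and the ratio of payoffs can be arbitrarily large. Finally, we show that no computable convergence rate is possible in general.

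## 1 Introduction

Networks of quantum devices will be run by agents who have their own objectives and know little about one another. Quantum games model such systems: each agent submits a register, and a joint measurement determines the payoffs [1, 2, 3]. An equilibrium is a credible prediction only if the agents can reach it by themselves, and the standard account of how they do so is no-regret learning.

Lin, Piliouras, Sim and Varvitsiotis [4] developed this account for agents who prepare a fresh state in each round. They proved that the time-averaged limits of no-external-regret play are exactly the *separable* quantum coarse correlated equilibria. They also constructed entangled equilibria, which such agents cannot approach, and left open how these might be learned. This leads to the question we study:

> *Can agents who start unentangled, and interact only by playing the game, learn entangled equilibria? If so, which ones?*

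A small example shows that they can sustain one. Suppose the referee measures two qubits in the Bell basis, announces the outcome, and pays both players 1 for the outcome $\phi^+$ and 0 otherwise. Separable states earn at most $1/2$. In odd rounds, let each player prepare an EPR pair locally, submit one half and store the other. The measurement leaves the stored qubits in a known Bell state. In even rounds, the players rotate this state to $\phi^+$ and submit it. They earn $5/8$ on average, and their time-averaged state is an entangled quantum correlated equilibrium. Thus the game itself supplies entanglement, although playing also uses it up.

**Model, approach, and contributions.** We keep the payoffs, equilibria and regret benchmark of [4], and let each of two players keep a private quantum memory. To each joint state $\rho$ we assign an *entanglement balance* $G(\rho)$, the best expected change in the players' entanglement over a round in which they submit $\rho$. Our results are as follows.

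- For every family $\mathbf\Phi$ of deviations and every entangling referee, the learnable quantum $\mathbf\Phi$-equilibria are exactly those with $G(\rho)\ge0$. Players who do not know the game can reach the best of them, under any continuous concave objective, while retaining no regret against arbitrary opponents (Theorem 3.1).
- In almost every common-interest game, a learnable coarse correlated equilibrium pays more than every separable state (Theorem 4.2).
- In the maximally-entangled games of [4], every equilibrium is learnable if the registers are returned. If they are absorbed, there is such a game in local dimension $d$ whose best separable, learnable and unrestricted equilibria pay $1/d$, $1/2+o(1)$ and $1$, respectively (Theorems 4.1 and 4.3).
- The best learnable payoff is uncomputable, so Theorem 3.1 cannot be given a computable rate (Theorem 5.1).

**Related work.** Learning in quantum games has been studied with full information [2, 4] and with payoff feedback [5]. Sarkar [6] minimizes regret against all local channels and obtains separable quantum correlated equilibria. In all these dynamics a product state is played in each round. Vlatakis-Gkaragkounis and Xiong [7] study physical learners with finite memory and prove obstructions to Nash convergence. Gardiner et al. [8] train agents to exploit entanglement that is supplied to them. Kerenidis and Zhang [9] sample classical correlated equilibria without a mediator, using quantum communication. We know of no earlier result on learning entangled equilibria from an unentangled start.

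The mechanism in the example is entanglement swapping [10], familiar as an obstacle to amplifying unentangled proofs [11]. Our accounting of entanglement, including the cycle of concentration and dilution in Lemma 3.2, comes from the theory of entangling capacities of gates [12, 13]. The corresponding quantity for measurements appears in [14]. Those works maximize the entanglement produced. Here the average input is prescribed, and the process must run inside an unknown game against an opponent who may not cooperate. We also use communication through play, as in [15], and the fixed-point method of [16].

## 2 Quantum Games, Equilibria and Quantum Memory

**Quantum preliminaries.** All spaces are finite-dimensional and logarithms are in base 2. We write $S$ for von Neumann entropy and $H$ for Shannon entropy. For a bipartite pure state $\psi$, the entanglement $E(\psi)$ is the entropy of either marginal. Besides standard entropy inequalities, we use three facts, in which errors are measured in trace norm.

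- *Monotonicity* [17]. A local measurement with one Kraus operator per outcome does not increase the expected value of $E$.
- *Concentration* [17]. If $c<E(\psi)$, local operations without communication convert $\psi^{\otimes n}$ into $\lceil cn\rceil$ EPR pairs with error $o(1)$.
- *Dilution* [18]. If $c>E(\psi)$, local operations and $o(n)$ bits of one-way communication convert $\lceil cn\rceil$ EPR pairs into $\psi^{\otimes n}$ with error $o(1)$.

### 2.1 Quantum games and their equilibria

Alice and Bob submit registers $A$ and $B$ of dimensions $d_A,d_B\ge2$. The referee measures a POVM $M=(M_x)_{x\in\mathcal X}$, announces $x$, and pays $r_i(x)\in[-1,1]$ to player $i$. The utilities are
$$u_i(\rho)=\operatorname{Tr}(R_i\rho),\qquad R_i=\sum_x r_i(x)M_x .$$
Up to scaling, every two-player game of [4] has this form, even with all $M_x$ of rank one.

When players have memory, it matters what happens to the registers. We consider two types of referee, described by Kraus operators $K_x:AB\to\hat A\hat B$, where Alice receives $\hat A$ and Bob receives $\hat B$.

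- A *returning* referee uses any POVM and hands back the registers: $K_x=\sqrt{M_x}$.
- An *absorbing* referee uses a POVM with $M_x=|m_x\rangle\langle m_x|$ and hands back nothing: $K_x=\langle m_x|$.

The *format* of a game consists of $d_A$, $d_B$, the finite set $\mathcal X$ and the type of referee. The game is *entangling* if some $M_x$ is not a tensor product. Equivalently, some $K_x$ is not a tensor product.

Let $\mathbf\Phi=(\Phi_A,\Phi_B)$ be nonempty families of channels on $A$ and $B$. Write $\phi\rho$ for the result of applying $\phi\in\Phi_i$ to player $i$'s register, and set
$$\operatorname{gap}(\rho)=\max_i\ \sup_{\phi\in\Phi_i}\ \big[u_i(\phi\rho)-u_i(\rho)\big].$$
Following [4], $\rho$ is a *quantum $\mathbf\Phi$-equilibrium* (Q$\mathbf\Phi$E) if $\operatorname{gap}(\rho)\le0$. Allowing all channels gives quantum correlated equilibria (QCE). Allowing only replacement channels gives quantum coarse correlated equilibria (QCCE). The Q$\mathbf\Phi$Es form a compact convex set. It contains the product Nash equilibria, which exist by Kakutani's theorem.

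### 2.2 No-$\mathbf\Phi$-regret learning with quantum memory

The players' memories start in a pure product state and may grow over time. In each round a player applies a local instrument with finitely many outcomes, which produces the register she submits. A *strategy* chooses this instrument from the announced outcomes, her own past payoffs and her own private measurement records.

Let $\rho^t$ be the state submitted in round $t$, conditioned on all classical data generated so far, public and private. Put $\bar\rho^{\,T}=\frac1T\sum_{t\le T}\rho^t$ and
$$\operatorname{regret}_i^T=\sup_{\phi\in\Phi_i}\sum_{t\le T}\big[u_i(\phi\rho^t)-u_i(\rho^t)\big].$$
As in [4], deviations act on the submitted register. For players without quantum memory, $\rho^t$ is a product state and this is the usual regret.

**Definition 2.1.** A strategy is *no-$\mathbf\Phi$-regret* if $\limsup_T \operatorname{regret}_i^T/T\le0$ almost surely against every strategy of the opponent. A state $\rho$ is *learnable* if $\bar\rho^{\,T}\to\rho$ almost surely for some pair of no-$\mathbf\Phi$-regret strategies.

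If the game is not entangling, every Kraus operator ever applied is a product. Each $\rho^t$ is then separable, and the restriction found in [4] persists.

### 2.3 The entanglement balance

Let $\psi$ be a pure state of $AA'BB'$, where $A'$ and $B'$ are memories. Outcome $x$ has probability $p_x=\|K_x\psi\|^2$ and leaves the state $\psi_x=K_x\psi/\sqrt{p_x}$. With entanglement always taken between Alice and Bob, the *gain* of $\psi$ is
$$\Delta(\psi)=\sum_xp_xE(\psi_x)-E(\psi).$$

**Definition 2.2.** The *entanglement balance* of $\rho$ is
$$G(\rho)=\sup\Big\{\sum_jq_j\Delta(\psi_j)\ :\ \sum_jq_j\operatorname{Tr}_{A'B'}|\psi_j\rangle\langle\psi_j|=\rho\Big\},$$
where the supremum is over finite ensembles with memories of any finite dimension.

We write $\Delta_M$ and $G_M$ when the POVM varies. Let $\omega$ be the product of a maximally entangled state on $AA'$ and one on $BB'$. The players can prepare $\omega$ locally. The next lemma is proved in Appendix A.

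**Lemma 2.1.** *The function $G$ is concave, and nonnegative on separable states. For a fixed format, $G_M(\rho)$ is upper semicontinuous in $(M,\rho)$. The gain $\Delta_M(\omega)$ is continuous in $M$, and is positive exactly when the game is entangling.*

## 3 Learning Entangled Equilibria in General Quantum Games

Define
$$\mathcal L=\{\rho:\ \rho\text{ is a Q}\mathbf\Phi\text{E and }G(\rho)\ge0\}.$$
By Lemma 2.1 this set is compact and convex. It contains every separable Q$\mathbf\Phi$E, so it is nonempty.

**Theorem 3.1 (Main Theorem).** *Fix a format and deviations $\mathbf\Phi$.*

*(a) For all strategies and all $T$, we have $G(\mathbb E\bar\rho^{\,T})\ge0$. If both strategies are no-$\mathbf\Phi$-regret, every limit point of $\mathbb E\bar\rho^{\,T}$ lies in $\mathcal L$. This holds even if the players know the game and can exchange classical messages freely.*

*(b) Let $f(\rho,a,b)$ be a continuous concave function of a state $\rho$ and of $a,b\in[-1,1]$. There is a pair of strategies, depending only on the format, $\mathbf\Phi$ and $f$, with the following properties. Both are no-$\mathbf\Phi$-regret in every game of this format. In every entangling game of this format, the distance from $\bar\rho^{\,T}$ to*
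$$\mathcal L_f=\operatorname*{arg\,max}_{\rho\in\mathcal L}\ f\big(\rho,u_A(\rho),u_B(\rho)\big)$$
*tends to zero almost surely.*

Taking $f=-\|\rho-\rho^*\|_1$ for $\rho^*\in\mathcal L$ shows that **the learnable states of an entangling game are exactly $\mathcal L$**. Taking $f=a+b$ gives strategies whose long-run expected welfare, in every entangling game, is at least that of any pair of no-$\mathbf\Phi$-regret strategies tailored to that game.

*Proof of Theorem 3.1(a).* Refine each local instrument so that it has one Kraus operator per outcome, and let the players ignore the extra records. This does not change $\mathbb E\rho^t$. Conditioned on all records, the global state $\psi^t$ at submission is now pure.

Let $E_t$ be the entanglement just after the referee acts in round $t$, with $E_0=0$. Monotonicity gives $\mathbb E E(\psi^t)\le\mathbb EE_{t-1}$, with or without classical messages. Hence
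$$0\le \mathbb EE_T\le\sum_{t\le T}\mathbb E\Delta(\psi^t).$$
The states $\psi^t$, for a uniform $t\le T$ and a random history, form a finite ensemble with average marginal $\mathbb E\bar\rho^{\,T}$. Thus $G(\mathbb E\bar\rho^{\,T})\ge0$.

For no-$\mathbf\Phi$-regret strategies, $\limsup_T\operatorname{gap}(\bar\rho^{\,T})\le0$ almost surely. The gap is bounded and convex, so $\limsup_T\operatorname{gap}(\mathbb E\bar\rho^{\,T})\le0$. Continuity of the gap and upper semicontinuity of $G$ finish the proof. ∎

For part (b), we first show that states of nonnegative balance can be sustained. We then add learning and the regret guarantee.

Fix finite sets of states, called *probes*, that span the Hermitian operators on $A$ and on $B$.

**Lemma 3.1.** *In an entangling game there are probes $\alpha,\alpha',\beta$ such that $\alpha\otimes\beta$ and $\alpha'\otimes\beta$ give different outcome distributions. The same holds with the players exchanged.*

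*Proof.* Every state is an affine combination of probes. If the claim failed, $\operatorname{Tr}M_x(\alpha\otimes\beta)$ would be independent of the state $\alpha$ for all $\beta$ and $x$. Then every $M_x$ would have the form $I\otimes N_x$. ∎

The game therefore provides a classical channel of positive capacity in each direction.

A *plan* $P$ is a pair of strategies for a fixed finite number $\ell$ of rounds that starts from fresh memories and ignores payoffs. A plan can be run in any game of the format. Its *mean* $\mu_M(P)=\mathbb E\bar\rho^{\,\ell}$ is continuous in $M$.

**Lemma 3.2.** *If the game is entangling and $G(\rho)\ge0$, then there are plans whose means are arbitrarily close to $\rho$.*

*Proof.* Let $g=\Delta(\omega)>0$ and $0<\epsilon<1$. Choose an ensemble for $\rho$ with average gain at least $-\epsilon g/2$, and mix in $\omega$ with weight $\epsilon$. The average gain is now positive, and stays positive under a small perturbation to rational weights. We obtain a list $\psi_1,\dots,\psi_m$, possibly with repetitions, such that $\sum_j\Delta(\psi_j)>0$ and the average $AB$ marginal is within $3\epsilon$ of $\rho$.

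Put $\Psi=\psi_1\otimes\dots\otimes\psi_m$. Submitting its $m$ pairs of registers produces a public string $y\in\mathcal X^m$ with some probability $p_y$, and leaves a pure state $\Psi_y$. By additivity of $E$, we can choose $c$ with
$$E(\Psi)<c<\sum_yp_yE(\Psi_y).$$
Fix integers $C>c/g$ and $L\ge C/(\epsilon m)$. For large $n$, consider the following plan.

1. Play $\omega$ for $Cn$ rounds, and concentrate the resulting states into $\lceil cn\rceil$ EPR pairs.
2. Repeat $L$ times: dilute the EPR pairs into $\Psi^{\otimes n}$, play these states for $mn$ rounds, and concentrate what remains into $\lceil cn\rceil$ EPR pairs.

For concentration, both players group the stored states by their public labels and treat each group separately. The law of large numbers and the choices of $c$ and $C$ show that this yields enough pairs, with error $o(1)$. Each dilution needs $o(n)$ bits of communication. By Lemma 3.1 and the noisy channel coding theorem, these can be sent with error $o(1)$ in $o(n)$ extra rounds of probes. The schedule is fixed, and the players follow it even if a step fails.

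Since $L$ does not depend on $n$, the total error is $o(1)$. Hence, in the $Lmn$ main rounds, the expected submitted states are uniformly within $o(1)$ of the intended marginals. The other rounds form a fraction at most $\epsilon+o(1)$ of the plan. Its mean is therefore within $5\epsilon+o(1)$ of $\rho$. ∎

Players who do not know the game need a uniform version of this statement.

**Lemma 3.3.** *For each integer $k\ge1$ there is a finite nonempty set $\mathcal P_k$ of plans, depending only on the format, with the following property. Whenever $\Delta_M(\omega)\ge1/k$ and $G_M(\rho)\ge0$, some $P\in\mathcal P_k$ satisfies $\|\mu_M(P)-\rho\|_1<1/k$.*

*Proof.* The POVMs of a given format form a compact set. By Lemma 2.1, so do the pairs $(M,\rho)$ in the statement. By Lemma 3.2, these pairs are covered by the open sets $\{(M,\rho):\|\mu_M(P)-\rho\|_1<1/k\}$ as $P$ ranges over all plans. Take a finite subcover. ∎

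*Proof of Theorem 3.1(b).* Play is divided into stages $N=1,2,\dots$, and stage $N$ has $N$ rounds. Each stage uses fresh memories. Let $k=k(N)$ tend to infinity so slowly that, for all large $N$:

- $k$ and the lengths of all plans in $\mathcal P_k$ are at most $N^{1/8}$;
- $\|\mu_M(P)-\mu_{M'}(P)\|_1\le1/k$ for all $P\in\mathcal P_k$ whenever $\sum_x\|M_x-M'_x\|\le N^{-1/5}$.

This is possible because each $\mathcal P_k$ is finite and each mean is uniformly continuous. The finitely many early stages are played arbitrarily. Constants in $O(\cdot)$ depend only on the format.

**The strategies.** A stage has four steps.

1. *Estimate.* Play every pair of probes $\lceil\sqrt N\rceil$ times. Both players apply linear inversion to the public frequencies and take the same nearest POVM $\hat M$ of the given format. Each player tabulates her observed payoffs, rounded to multiples of $1/k$, entering 0 for unseen outcomes.
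2. *Exchange.* The players send each other their tables. In each direction they use the triple of probes, as in Lemma 3.1, whose two outcome distributions under $\hat M$ are furthest apart. Each bit is repeated $\lceil\sqrt N\rceil$ times and decoded to the nearer distribution. The tables and $\hat M$ define an estimated game, with observables $\hat R_i$.
3. *Select.* Consider the plans $P\in\mathcal P_k$ for which $\mu_{\hat M}(P)$ has gap at most $8/k$ in the estimated game. Choose one that maximizes $f$ at this state and its estimated payoffs. Ties, and the case of no such plan, are resolved by a fixed rule.
4. *Execute.* Repeat the chosen plan until the stage ends, while running the following monitor.

We describe Alice's monitor; Bob's is symmetric. Fix channels $\chi_1,\dots,\chi_m$ that form a basis of the real span of the channels on $A$. Let $c(\phi)\in\mathbb R^m$ be the coordinate vector of a channel $\phi$. These vectors form a compact convex set $\mathcal C$.

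In each round of step 4, Alice *explores* with probability $\gamma=N^{-1/3}$. This means that she applies a uniformly random $\chi_j$ just before submitting. She then sets $\hat v_t=(m/\gamma)\,r_A(x_t)\,\mathbf e_j$, where $x_t$ is the outcome and $\mathbf e_j$ is the $j$-th unit vector. If she does not explore, she sets $\hat v_t=0$. She raises an *alarm* as soon as
$$\sup_{\phi\in\Phi_A}\Big\langle c(\phi)-c(\mathrm{id}),\ \sum_{\tau\le t}\hat v_\tau\Big\rangle>\frac{15N}{k}, \tag{1}$$
where sums run over step 4 of the current stage.

After an alarm she abandons the plan for the rest of the stage. She runs projected gradient ascent on $\mathcal C$, with gains $\hat v_t$ and step size $\eta=N^{-2/3}$, obtaining channels $\phi_t$. In round $t$ she prepares a fresh state that is fixed by $\phi_t$, and she continues to explore.

**Regret.** Consider any game and any opponent, and condition on the earlier stages. Let $\sigma^t$ be the state of $AB$ just before Alice decides whether to explore, conditioned on all other classical data so far. Set $v_t(j)=u_A(\chi_j\sigma^t)$, so that $u_A(\phi\sigma^t)=\langle c(\phi),v_t\rangle$ for every channel $\phi$.

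Given these data, $\hat v_t$ has mean $v_t$ and second moment $O(1/\gamma)$. By Doob's inequality,
$$Z=\max_t\Big\|\sum_{\tau\le t}(\hat v_\tau-v_\tau)\Big\|\qquad\text{satisfies}\qquad \mathbb EZ=O(N^{2/3}).$$
We have $\rho^t=\sigma^t$ except when Alice explores, which happens at most $N^{2/3}$ times in expectation. Steps 1 and 2 take $O(\sqrt N\log N)$ rounds. It therefore suffices to bound the regret of the sequence $\sigma^t$.

Up to the alarm, this regret is at most $15N/k+O(Z)+2$, by (1). After the alarm, $\sigma^t$ is a product state whose first factor is fixed by $\phi_t$. Hence $\langle c(\phi_t),v_t\rangle=\langle c(\mathrm{id}),v_t\rangle$. The gradient ascent bound [19] then shows that the regret of these rounds is at most
$$O(1/\eta)+\eta\sum_t\|\hat v_t\|^2+O(Z)+\Big|\sum_t\langle c(\phi_t),\hat v_t-v_t\rangle\Big| .$$
The last sum is a martingale, and every term has expectation $O(N^{2/3})$. The positive part of Alice's regret in the stage thus has conditional expectation $O(N/k+N^{2/3})=o(N)$.

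**Convergence within a stage.** Now fix an entangling game in which both players follow these strategies. With probability $1-o(1)$, the following all hold:

- $\sum_x\|\hat M_x-M_x\|\le N^{-1/5}$;
- every outcome with $M_x\ne0$ is seen in step 1;
- both tables are decoded correctly.

This follows from Hoeffding's inequality, the spanning property of the probes, and Lemma 3.1. Condition on a history of steps 1 and 2 for which these hold. The players then select the same plan $P$, and $\|\hat R_i-R_i\|\le2/k$.

Changing a state by $\delta$ in trace norm, or the observables by $\delta$ in operator norm, changes the gap by at most $2\delta$. Let $\rho^*\in\mathcal L_f$. For large $N$ we have $\Delta_M(\omega)\ge1/k$, so Lemma 3.3 gives $P^*\in\mathcal P_k$ with $\|\mu_{\hat M}(P^*)-\rho^*\|_1\le2/k$. The estimated gap of $P^*$ is at most $8/k$, so it is a candidate in step 3. Consequently $\mu=\mu_M(P)$ satisfies
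$$\operatorname{gap}(\mu)\le\frac{14}k,\qquad f\big(\mu,u_A(\mu),u_B(\mu)\big)\ge f\big(\rho^*,u_A(\rho^*),u_B(\rho^*)\big)-o(1).$$
Also $G(\mu)\ge0$, by part (a). Any limit point of states with these three properties lies in $\mathcal L_f$. By compactness, $\operatorname{dist}(\mu,\mathcal L_f)=o(1)$, uniformly over the histories considered.

Suppose for the moment that alarms are disabled, and let $\ell$ be the length of $P$. The repetitions of $P$ are then independent and identically distributed, and each contains an exploration with probability at most $2\gamma\ell$. So the sum of the $\rho^t$ over one repetition has trace norm $\ell$, and its mean is within $O(\gamma\ell^2)$ of $\ell\mu$. Doob's inequality gives
$$\mathbb E\max_t\Big\|\sum_{\tau\le t}(\rho^\tau-\mu)\Big\|_1=O\big(\sqrt{N\ell}+N\gamma\ell\big)=O(N^{19/24}). \tag{2}$$
The maximum over $t$ of the left side of (1) is therefore at most $14N/k$ plus a nonnegative variable of mean $O(N^{19/24})$. Since $N/k\ge N^{7/8}$, Markov's inequality shows that either player meets the alarm condition with probability $o(1)$. Enabling alarms thus changes the process only with probability $o(1)$. By (2), the expected distance from the stage's average state to $\mathcal L_f$ is $o(1)$.

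**Combining the stages.** Let $Y_N$ be either a player's positive regret in stage $N$ divided by $N$ or, in self-play, the distance just considered. These variables are bounded, and their conditional means given the earlier stages tend to zero. The strong law for martingales gives
$$\frac{\sum_{N\le J}NY_N}{\sum_{N\le J}N}\longrightarrow0\qquad\text{almost surely as }J\to\infty.$$
Regret is subadditive over stages, and the distance to the convex set $\mathcal L_f$ is convex. At time $T$, the unfinished stage has only $O(\sqrt T)$ rounds. Both claims follow. ∎

**Remark 3.1.** The sets $\mathcal P_k$ are obtained by compactness, and the memory used may grow without bound. Part (b) asserts that the strategies exist; it makes no claim that they are computable or efficient. Section 5 shows that no computable rate can be attached to it.

## 4 Learning in Generic and Maximally-Entangled Quantum Games

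We now apply Theorem 3.1 to see how far the learnable equilibria extend beyond the separable ones. Let $E_F(\rho)$ be the entanglement of formation, the least average entanglement of a pure-state decomposition of $\rho$.

**Theorem 4.1.** *Suppose a returning referee uses operators $M_x\propto|e_x\rangle\langle e_x|$, where the unit vectors $e_x$ satisfy $E(e_x)\ge e>0$. Then every Q$\mathbf\Phi$E with $E_F(\rho)\le e$ is learnable. In particular:*

*(a) if the game has an entangled Q$\mathbf\Phi$E, it has a learnable entangled Q$\mathbf\Phi$E;*

*(b) if all $e_x$ are maximally entangled, every Q$\mathbf\Phi$E is learnable.*

*Proof.* For a pure state $\psi$ of $AB$ we have $\Delta(\psi)=\sum_xp_xE(e_x)-E(\psi)$. Hence $G(\rho)\ge e-E_F(\rho)$, which proves the first claim and (b).

For (a), join a product Nash equilibrium to an entangled Q$\mathbf\Phi$E $\rho$ by a segment, and let $\sigma$ be the last separable point on it. For $0<t\le1$, the state $(1-t)\sigma+t\rho$ is an entangled Q$\mathbf\Phi$E with $E_F\le t\log d_A$. Take $t$ small. ∎

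Next, consider common-interest games, where $R_A=R_B=R$. Let $h$ be the largest payoff of a separable state. A replacement deviation always produces a product state, so
$$\operatorname{Tr}(R\rho)\ge h\quad\Longrightarrow\quad\rho\text{ is a QCCE}. \tag{3}$$

**Theorem 4.2.** *For Lebesgue-almost every Hermitian $R$ with $\|R\|\le1$, the following holds. If a referee of either type measures $R$ in its eigenbasis and pays the eigenvalue to both players, then some learnable QCCE pays strictly more than $h$.*

*Proof.* Almost every $R$ has simple spectrum and no product eigenvector. For such $R$ the game is entangling, so $g=\Delta(\omega)>0$.

Let the product vector $|ab\rangle$ attain $h$, and write $R|ab\rangle=h|ab\rangle+z|w\rangle$, where $w\perp ab$ is a unit vector and $z>0$. Optimality of $a$ given $b$, and of $b$ given $a$, implies $w\in a^\perp\otimes b^\perp$. For small $t>0$, the state
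$$\psi_t=\sqrt{1-t^2}\,|ab\rangle+t|w\rangle$$
therefore has payoff $h+2zt-O(t^2)$ and entanglement $O(t^2\log(1/t))$.

Mix $\psi_t$ with $\omega$, giving $\omega$ weight $E(\psi_t)/g$. Since $\Delta(\psi_t)\ge-E(\psi_t)$, the resulting state has nonnegative balance. Its payoff is $h+2zt-O(t^2\log(1/t))$, which exceeds $h$ for small $t$. Apply (3) and Theorem 3.1. ∎

For absorbing referees the balance condition has a simple consequence. It shows in particular that no pure entangled state is learnable in their games.

**Lemma 4.1.** *For an absorbing referee, $G(\rho)\le S(A|B)_\rho$.*

*Proof.* Let $X$ be the outcome. For a pure state $\psi$,
$$\Delta(\psi)=S(A'|X)-S(AA')\le-S(A|A')=S(A|BB')\le S(A|B),$$
by concavity of entropy, purity and strong subadditivity. Conditional entropy is concave, so the bound passes to ensembles. ∎

In a *maximally-entangled game*, defined for qubits in [4], we have $d_A=d_B=d$ and the referee measures in an orthonormal basis $e_1,\dots,e_{d^2}$ of maximally entangled vectors. Theorem 4.1(b) settles the returning case.

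**Theorem 4.3.** *Consider a maximally-entangled game with an absorbing referee.*

*(a) For every Q$\mathbf\Phi$E $\rho$, the state $\frac12(\rho+I/d^2)$ is a learnable Q$\mathbf\Phi$E.*

*(b) Suppose both players receive 1 for the outcome $e_1$ and 0 otherwise. Then the best separable Q$\mathbf\Phi$E pays $1/d$, the best Q$\mathbf\Phi$E pays 1, and the best learnable payoff $v$ satisfies*
$$\frac12+\frac1{2d^2}\ \le\ v\ \le\ \frac12+\frac1{2\log d}.$$

*Proof.* Every state of the form $\alpha\otimes I/d$ or $I/d\otimes\beta$ gives a uniform outcome, so $I/d^2$ is a Q$\mathbf\Phi$E. Also $G(I/d^2)\ge\Delta(\omega)=\log d$, while $G(\rho)\ge-\log d$ by the spectral decomposition of $\rho$. Concavity of $G$ and convexity of the equilibrium set give (a).

In (b), the state $e_1$ maximizes the common payoff, so it is an equilibrium. The lower bound on $v$ then follows from (a). The largest squared overlap of $e_1$ with a product vector is $1/d$, and a maximizer is a Nash equilibrium.

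Finally, let $\rho$ be learnable with payoff $v$. Apply Lemma 4.1, and then data processing under the referee's measurement:
$$0\le S(A|B)=\log d-D\big(\rho\,\|\,I/d\otimes\rho_B\big)\le H(X)-\log d .$$
Since $H(X)\le1+2(1-v)\log d$, the upper bound follows. ∎

## 5 Computing Learnable Equilibria

The best QCCE is the solution of a semidefinite program [4]. The best separable QCCE is also computable, since the separable states form an explicit semialgebraic set. The learnable QCCEs lie between these two sets, but behave differently. For a common-interest game, let $v$ be the best payoff of a learnable QCCE.

**Theorem 5.1.** *Fix either type of referee. From a Turing machine one can compute an entangling common-interest game with algebraic entries, and a rational $\epsilon>0$, such that $v\ge2\epsilon$ if the machine halts and $v\le\epsilon$ otherwise.*

We use $\mathsf{MIP}^*=\mathsf{RE}$ [20] in the following form. From a Turing machine one can compute a two-player nonlocal game whose value $\mathrm{val}^*$ is 1 if the machine halts and at most $1/2$ otherwise. Here $\mathrm{val}^*$ is the supremum of the winning probability over finite-dimensional entangled strategies. It is the same for projective and for general measurements.

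Let the nonlocal game have question set $Q$, rational question distribution $\pi$ on $Q\times Q$, and answer set $\mathbb Z_m$. Put $\mathcal I=\{0\}\cup(Q\times\{1,\dots,m-1\})$, and let $(s,0)$ denote the index $0$ for every $s\in Q$. Each player's register has a basis indexed by $\mathcal I$ and by two *spare* indices, so its dimension is $n=|\mathcal I|+2$. With $\zeta$ a primitive $m$-th root of unity, define
$$|f_{s,a}\rangle=\frac1{\sqrt m}\sum_{k=0}^{m-1}\zeta^{ak}|(s,k)\rangle,$$
$$\Lambda=\sum_{s,t}\pi(s,t)\sum_{(a,b)\text{ losing for }(s,t)}|f_{s,a}\rangle\langle f_{s,a}|\otimes|f_{t,b}\rangle\langle f_{t,b}|,\qquad W=|00\rangle\langle00|-2\Lambda .$$
Since $0\preceq\Lambda\preceq I$, we have $-2I\preceq W\preceq I$. Let $\lambda(\psi)\ge0$ be the expected loss of entanglement when $A$ and $B$ are measured in the standard basis.

**Lemma 5.1.** *(a) If $\mathrm{val}^*=1$, there are pure states $\psi$, whose $AB$ marginals are supported on $\mathcal I\times\mathcal I$, with $\lambda(\psi)=0$ and $\langle\psi|W|\psi\rangle$ arbitrarily close to $|\mathcal I|^{-2}$.*

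*(b) If $\mathrm{val}^*\le1/2$, every pure state $\psi$ of $AA'BB'$ satisfies $\langle\psi|W|\psi\rangle\le18n^3\lambda(\psi)^{1/4}$.*

*Proof.* Consider vectors of the form
$$\chi=\sum_{i,j}\alpha_i\beta_j\,|i\rangle|j\rangle\,(U_i\otimes V_j)|\theta\rangle, \tag{4}$$
where $\alpha_i,\beta_j\ge0$, the $U_i$ and $V_j$ are unitaries on $A'$ and $B'$, and $\theta$ is a unit vector. Then $(\langle f_{s,a}|\otimes\langle f_{t,b}|)\chi=(L_{s,a}\otimes L'_{t,b})\theta$, where
$$L_{s,a}=\frac1{\sqrt m}\sum_k\zeta^{-ak}\alpha_{(s,k)}U_{(s,k)},\qquad \sum_aL_{s,a}^\dagger L_{s,a}=c_sI,\qquad c_s=\sum_k\alpha_{(s,k)}^2\ge\alpha_0^2 .$$
Bob's operators $L'_{t,b}$ and constants $c'_t\ge\beta_0^2$ are defined in the same way.

(a) Take a projective strategy with state $\theta$ and losing probability $p$. Set $U_{(s,k)}=\sum_a\zeta^{ak}P^s_a$, where $P^s_a$ are Alice's projectors, and define $V_{(t,k)}$ similarly. This is consistent at $k=0$, where both equal $I$. Let $\alpha_i=\beta_i=|\mathcal I|^{-1/2}$ on $\mathcal I$, and 0 on the spare indices.

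Both $\chi$ and all its post-measurement states are images of $\theta$ under local isometries, so $\lambda(\chi)=0$. Moreover $L_{s,a}=\sqrt{m/|\mathcal I|}\,P^s_a$, which gives $\langle\chi|W|\chi\rangle=(1-2m^2p)/|\mathcal I|^2$. Let $p\to0$.

(b) We first show that $\langle\chi|W|\chi\rangle\le0$ for every vector of the form (4). This is clear if $\alpha_0\beta_0=0$. Otherwise, the POVMs $L_{s,a}^\dagger L_{s,a}/c_s$ and $L'^\dagger_{t,b}L'_{t,b}/c'_t$, together with $\theta$, form a strategy for the nonlocal game. Hence
$$\langle\chi|\Lambda|\chi\rangle=\sum_{s,t}\pi(s,t)\,c_sc'_t\Pr[\text{lose}\mid s,t]\ \ge\ \tfrac12\alpha_0^2\beta_0^2,$$
as required.

Next we approximate $\psi$ by a vector of the form (4), using the standard combination of Pinsker's inequality and Uhlmann's theorem. Write $\psi=\sum_i|i\rangle\xi_i=\sum_{i,j}|i\rangle|j\rangle\psi_{ij}$ and $\lambda=\lambda(\psi)$. Put $p_i=\|\xi_i\|^2$, $\sigma_i=\operatorname{Tr}_{A'}|\xi_i\rangle\langle\xi_i|$ and $\sigma=\sum_i\sigma_i$.

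Measuring $A$ alone loses $S(\sigma)-\sum_ip_iS(\sigma_i/p_i)$ of entanglement. This is the mutual information between the outcome and $BB'$, and it is at most $\lambda$ by monotonicity. Pinsker's inequality gives $\sum_i\|\sigma_i-p_i\sigma\|_1\le2\sqrt\lambda$.

Choose $(i_0,j_0)$ with $\|\psi_{i_0j_0}\|\ge1/n$, and set $\alpha_i=\sqrt{p_i/p_{i_0}}\le n$. Then $\|\sigma_i-\alpha_i^2\sigma_{i_0}\|_1\le2n^2\sqrt\lambda$. By Uhlmann's theorem and the Powers–Størmer inequality, there are unitaries $U_i$ on $A'$ with
$$\|\xi_i-\alpha_iU_i\xi_{i_0}\|\le\sqrt2\,n\lambda^{1/4}.$$
The same argument for Bob gives $\beta_j$ and $V_j$. Taking components,
$$\|\psi_{ij}-\alpha_i\beta_j(U_i\otimes V_j)\psi_{i_0j_0}\|\le\|\psi_{ij}-\alpha_iU_i\psi_{i_0j}\|+\alpha_i\|\psi_{i_0j}-\beta_jV_j\psi_{i_0j_0}\|\le3n^2\lambda^{1/4}.$$
After absorbing $\|\psi_{i_0j_0}\|$ into the coefficients, we have a vector $\chi$ of the form (4) at distance $e\le3n^3\lambda^{1/4}$ from $\psi$. If $e\le1$, then $\langle\psi|W|\psi\rangle\le\langle\chi|W|\chi\rangle+2e(2+e)\le6e$. If $e>1$, the same bound holds because $W\preceq I$. ∎

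*Proof of Theorem 5.1.* Let $\delta=(100n)^{-21}$. The referee chooses one of three bases at random, measures in it, and announces both the basis and the result.

1. With probability $1-\delta-\delta^2$ it uses the standard basis and pays 0.
2. With probability $\delta$ it uses the standard basis with the four vectors having two spare indices replaced by Bell states, and pays 0.
3. With probability $\delta^2$ it uses an eigenbasis of $W$ and pays half the eigenvalue.

This is an entangling rank-one POVM, its entries can be taken algebraic, and $R=\delta^2W/2$. By (3) and Theorem 3.1,
$$v=\max\{\operatorname{Tr}(R\rho):G(\rho)\ge0\}.$$

The gain $\Delta$ is the weighted average of the gains of the three bases, and each of these lies in $[-3\log n,\,2\log n]$. Indeed, for an absorbing referee the gain of a basis is $S(A'|X)-S(AA')$, where $0\le S(A')-S(A'|X)\le2\log n$ and $|S(A')-S(AA')|\le\log n$. Returning the registers adds at most $\log n$.

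Suppose the machine halts, and take $\psi$ from Lemma 5.1(a). The first two bases act identically on $\psi$, so $\Delta(\psi)\ge-3\delta^2\log n$. Let $\omega'$ be the state in which each player submits half of a local EPR pair on the spare indices. Then $\Delta(\omega')\ge\delta$ and $\langle\omega'|W|\omega'\rangle=0$. Mixing $\psi$ with $\omega'$, the latter with weight $3\delta\log n$, gives a state $\rho$ with $G(\rho)\ge0$. For a suitable $\psi$ it has $\operatorname{Tr}(W\rho)\ge1/(2n^2)$.

Suppose the machine does not halt. Every $\psi$ satisfies $\Delta(\psi)\le-\lambda(\psi)/2+4\delta\log n$. So if $G(\rho)\ge0$, the infimum of the average loss $\lambda$ over ensembles for $\rho$ is at most $8\delta\log n$. Lemma 5.1(b) and Jensen's inequality give
$$\operatorname{Tr}(W\rho)\le18n^3(8\delta\log n)^{1/4}\le\frac1{4n^2}.$$
The theorem follows with $\epsilon=\delta^2/(8n^2)$. ∎

**Corollary 5.1.** *No computable function of an entangling common-interest game and $\epsilon$ bounds the number of rounds needed to reach expected average payoff $v-\epsilon$. This holds even for players who know the game.*

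*Proof.* Let $v_T$ be the best expected average payoff over $T$ rounds. Each player's $T$-round strategies form an explicit spectrahedron, on which the payoff is bilinear [1], so $v_T$ is computable. By Theorem 3.1 and (3), $v_T\le v$ for every $T$. A computable bound would therefore let us approximate $v$, contradicting Theorem 5.1. ∎

## 6 Discussion and Future Work

In classical learning, the shared history of play acts as a correlation device. For players with quantum memory it can also act as a source of entanglement. Separability is then replaced by a budget constraint: the entanglement an equilibrium consumes must be earned back from the referee.

Two cases lie outside our exact characterization. An absorbing referee with higher-rank measurement operators leaves the memories in mixed states, and three or more players share multipartite entanglement. In both cases the reversible conversions behind Lemma 3.2 are unavailable. It would also be valuable to find classes of games, beyond the example in Section 1, in which a few noisy qubits of memory and explicit rates suffice.

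## A Omitted Proofs

*Proof of Lemma 2.1.* Concavity follows by combining ensembles. A separable state is the average of pure product states, and each of these has nonnegative gain.

The vector $K_x\omega$ is proportional to the vectorization of $K_x$. It is a product between Alice and Bob exactly when $K_x$ is a tensor product. Since $E(\omega)=0$, we have $\Delta(\omega)>0$ exactly for entangling games.

For continuity, consider the channel
$$\mathcal N_M(\sigma)=\sum_x|x\rangle\langle x|_X\otimes K_x\sigma K_x^\dagger .$$
For both types of referee it depends continuously on $M$ in diamond norm. It does not change the marginal on $A'$, so
$$\Delta_M(\psi)=S(X\hat A|A')_{\mathcal N_M(\psi)}-H(X)-S(A|A')_\psi .$$
The Alicki–Fannes inequality [21] gives conditional entropy a modulus of continuity that does not depend on the dimension of the conditioning system. Hence $\Delta_M(\psi)$ is bounded and uniformly continuous in $(M,\psi)$, independently of the dimensions of the memories.

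Let $G^0_M(\rho)$ be the supremum of $\Delta_M$ over purifications of $\rho$. By Uhlmann's theorem, after enlarging $A'$, every purification of $\rho$ is close to a purification of any nearby state. So $G^0$ is jointly continuous.

The function $G_M$ is the concave envelope of $G^0_M$. By Carathéodory's theorem,
$$G_M(\rho)=\max\Big\{\sum_{j=1}^{J}q_jG^0_M(\rho_j)\ :\ \sum_{j=1}^Jq_j\rho_j=\rho\Big\},\qquad J=(d_Ad_B)^2+1,$$
where $q$ is a probability vector and the $\rho_j$ are states. Along any convergent sequence of pairs $(M,\rho)$, we can pass to a subsequence that attains the upper limit of $G_M(\rho)$ and on which the maximizers converge. Their limit is feasible for the limiting pair. This proves upper semicontinuity. ∎
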